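# Gaussian coupling of the maximum and the maximizer of multivariate martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple a martingale in $\mathbb R^d$ with bounded increments to a Gaussian vector so that the largest coordinate of the martingale is also nearly the largest coordinate of the Gaussian vector, and takes nearly the same value there. The coordinates are of order $\sqrt n$, while the error is polylogarithmic in $n$, in $d$ and in the reciprocal of the failure probability. The covariance is arbitrary. We obtain an approximation in total variation for the maximizer and relative error bounds for rare hyper-rectangles. The terminal quadratic variation may be random. For bounded martingales generated from Markov chains with a spectral gap, this improves the rate in the Kolmogorov distance from $n^{-1/4}$ to $n^{-1/2}$, up to logarithms.

## 1 Introduction

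Let $X_1,\dots,X_n$ be martingale differences in $\mathbb R^d$ for a filtration $(\mathscr F_k)$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathscr F_k]$, $V_k=\mathbb E_{k-1}[X_kX_k^\top]$, $S_k=X_1+\dots+X_k$ and $S=S_n$.

**Assumption 1.1.** Almost surely, $\|X_k\|_\infty\le R$ for all $k$.

The basic case is that of a deterministic terminal quadratic variation,
$$\sum_{k=1}^nV_k=\Sigma. \tag{1}$$
We compare $S$ with $G\sim\mathcal N(0,\Sigma)$. Sums are not normalized, so a typical coordinate has order $\sqrt n$.

The usual measure of error is the Kolmogorov distance $d_{\mathsf K}$, the largest discrepancy over hyper-rectangles. Following Kojevnikov and Song (2022), Wu, Le, Kuchibhotla and Rinaldo (2026) bounded it under (1) and third moment conditions. Up to logarithms, their rate is $n^{-1/8}$ in general and $n^{-1/4}$ under eigenvalue conditions. They also obtained $n^{-1/4}$ for martingales generated from Markov chains.

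For independent summands, rates near $n^{-1/2}$ are now known for arbitrary covariance (Chernozhukov, Chetverikov, Kato and Koike, 2026; Lopes and Masini, 2026). Su and Sun (2026) then extended the theorem of Bolthausen (1982) to high dimensions. Under (1), with $\Sigma_{jj}=n$ and fixed $R>1$, they show that the worst-case order of $d_{\mathsf K}$ is $\min\{1,\log(e^2nd)\sqrt{\log(ed)/n}\}$.

These results leave three questions that matter for inference.

1. *Which coordinate is the largest?* The event that the maximizer belongs to a given set is not convex. Adding Kolmogorov bounds over the indices loses a factor $d$.
2. *What happens on rare events?* An additive error $n^{-1/2}$ says nothing about smaller probabilities.
3. *Does the rate $n^{-1/2}$ survive without (1)?* The normalized quadratic variation of a Markov chain fluctuates at order $n^{-1/2}$. The general bound of Su and Sun then gives at best $n^{-1/4}$.

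In low dimensions, the first two questions can be handled by coupling the whole vector, as in Zaitsev (1987) and Cattaneo, Masini and Underwood (2025). No such coupling exists in general once $d\gg n\log n$; see Section 2.1. For independent data in high dimensions, Chernozhukov, Chetverikov and Kato (2014) couple the value of the maximum, Belloni, Fang and Shen (2024) prove a central limit theorem for the maximizer, and Kuchibhotla, Mukherjee and Banerjee (2021) give large deviation bounds. For Markov chains in fixed dimension, Zhang and Xie (2026) reach $n^{-1/2}$ in Wasserstein distance.

We answer all three questions, up to logarithmic factors. Theorem 2.2 couples the location and the value of the maximum jointly. Theorem 2.4 bounds the error on a hyper-rectangle by the Gaussian mass near its boundary. Theorem 2.6 treats Markov chains. To our knowledge, Theorem 2.2 is new even for i.i.d. summands. We do not obtain optimal logarithmic factors: for $d_{\mathsf K}$ under (1), the bound of Su and Sun is sharper.

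**Notation.** The letters $C,c$ denote positive universal constants. For vectors, $\|\cdot\|=\|\cdot\|_\infty$ and $|\cdot|$ is the Euclidean norm. For symmetric matrices, $A[y]=y^\top Ay$, $\langle A,B\rangle=\operatorname{tr}AB$, and $d_{\max}(A)$ is the largest diagonal entry. The vector $Z$ is standard Gaussian and independent of everything else, and $\gamma$ is its law.

## 2 Problem setting and results

We replace (1) by a condition that allows the variance still to be spent to be revised slightly at each step.

**Assumption 2.1.** There are $\tau\ge1$ and positive semidefinite matrices $P_k$ ($\mathscr F_k$-measurable) and $B_k$ ($\mathscr F_{k-1}$-measurable) such that $P_0=\Sigma$ is deterministic and, almost surely,
$$P_{k-1}=V_k+\mathbb E_{k-1}P_k,\qquad B_k\preceq P_k\preceq B_k+\tau V_k,\qquad d_{\max}(P_n)\le\tau R^2. \tag{2}$$

Under (1), this holds with $\tau=1$ and $P_k=B_k=\Sigma-\sum_{i\le k}V_i$. For $\delta\in(0,1)$, put
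$$L=\log(ed),\qquad m=3+\log(nd/\delta),\qquad \rho=\tau^{3/2}R\,L^{3/2}\,m\log m. \tag{3}$$

The proofs use Lindeberg swapping with the remaining covariance multiplied by a parameter $\lambda$. For $\lambda$ slightly different from $1$, log-concavity produces a supermartingale or submartingale that controls the total swapping error. This argument fails at $\lambda=1$, the value we need. We reach it by showing that the error is holomorphic in $\lambda$ on a disc of radius $c/L$.

The use of the curvature of face densities appears in Chernozhukov et al. (2026) and in Su and Sun (2026), who also compare nearby Gaussian scales. Our powers of a heat extension are in the spirit of Neveu's (1976) proof of hypercontractivity.

### 2.1 Coupling and relative error bounds

**Theorem 2.2.** *Suppose Assumptions 1.1 and 2.1 hold. Fix $b\in\mathbb R^d$ and $\delta\in(0,1)$. Let $M(x)=\max_j(x_j+b_j)$, and let $J$ be a measurable maximizer of $j\mapsto S_j+b_j$. On an extension of the probability space there is $G\sim\mathcal N(0,\Sigma)$ such that, with probability at least $1-\delta$,*
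$$|M(S)-M(G)|+\big(M(G)-G_J-b_J\big)\le Cm\rho. \tag{4}$$
*On this event, $|S_J-G_J|\le Cm\rho$ as well.*

No lower bound on variances or eigenvalues is needed. If the coordinates are separated, the two maximizers usually coincide.

**Corollary 2.3.** *If also $\operatorname{Var}(G_i-G_j)\ge\underline\sigma^2>0$ for all $i\ne j$, then*
$$d_{\rm TV}\Big(J,\ \operatorname*{argmax}_j\,(G_j+b_j)\Big)\le\delta+\frac{Cm\rho\;\mathbb E\max_jG_j}{\underline\sigma^2}.$$

For fixed $R,\tau$ and $\underline\sigma^2\asymp n$, the choice $\delta=1/(2n)$ gives $n^{-1/2}\operatorname{polylog}(nd)$.

For a hyper-rectangle $A=\prod_j[a_j,b_j]\neq\mathbb R^d$, with infinite endpoints allowed, let
$$\Delta_A(x)=\max_j\max\{a_j-x_j,\ x_j-b_j\}.$$
This is the signed $\ell_\infty$ distance to the boundary of $A$.

**Theorem 2.4.** *Under Assumptions 1.1 and 2.1, for every such $A$ and every $\delta\in(0,1)$,*
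$$|\mathbb P(S\in A)-\mathbb P(G\in A)|\le C\,\mathbb E\exp\Big(-\frac{|\Delta_A(G)|}{CL\rho}\Big)+\delta. \tag{5}$$

**Corollary 2.5.** *Suppose Assumptions 1.1 and 2.1 hold.*

*(a) Let $p=\mathbb P(G\in A)>0$ and $\delta=p/(2n)$. If $h\ge CL\rho$ and $\mathbb P(\Delta_A(G)\le-h)\ge p/e$, then*
$$\Big|\frac{\mathbb P(S\in A)}{\mathbb P(G\in A)}-1\Big|\le\frac{CL\rho}{h}+\frac1n.$$

*(b) Let $\Sigma_{jj}=n$ for all $j$, let $x\ge0$, and take $\delta=\mathbb P(Z_1>x)/n$. If $(1+x)L\rho\le c\sqrt n$, then*
$$\Big|\frac{\mathbb P(\max_jS_j>x\sqrt n)}{\mathbb P(\max_jG_j>x\sqrt n)}-1\Big|\le\frac{C(1+x)L\rho}{\sqrt n}.$$

In (b) we have $m\le C(x^2+\log(end))$. The ratio therefore tends to one in Cramér's range $x=o(n^{1/6})$, up to logarithms.

We add four remarks.

- **The order of the error.** For $d=1$ and increments $\pm R$, the sum lies on a lattice of spacing $2R$. So the radius in (4) is optimal up to logarithms, for fixed $\tau$.

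- **The whole vector cannot be coupled.** Let the $X_k$ be i.i.d. and uniform on the $2d$ signed rows of a Hadamard matrix, so that $\Sigma=nI$. Then $S$ takes at most $(2d)^n$ values, and every coupling satisfies $\mathbb P(\|S-G\|\le\sqrt n)\le(2d)^n(0.69)^d$. This tends to zero when $d\gg n\log n$.

- **Other selection rules.** Both assumptions pass to the image under a matrix whose rows have $\ell_1$ norm at most $k$, with $kR$ in place of $R$. Theorem 2.2 thus covers, for example, the selection of the $k$ largest coordinates, at a cost polynomial in $k$.

- **Unbounded increments.** Under (1), Assumption 1.1 may be replaced in Theorem 2.2 by the almost sure bound $\sum_k\mathbb E_{k-1}[\|X_k\|^2\mathbf 1\{\|X_k\|>R\}]\le\delta R^2$, with failure probability $2\delta$. Indeed, the centered truncated increments have conditional covariances $V_k'\preceq V_k$. They satisfy (2) with bound $2R$ and $P_k=B_k=\Sigma-\sum_{i\le k}V_i'$. Their sum is within $R$ of $S$ with probability at least $1-\delta$.

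### 2.2 Application to martingales generated from Markov chains

Let $(s_k)_{k\ge0}$ be a Markov chain with kernel $\mathsf K$, stationary law $\mu$ and initial law $\nu$, where $D_0=\|d\nu/d\mu\|_{L^2(\mu)}<\infty$. Assume a spectral gap $\vartheta>0$, meaning that $\mathsf K$ has norm at most $1-\vartheta$ on the centered functions in $L^2(\mu)$.

Let $f$ take values in $\mathbb R^d$, with $\|f\|\le R$ and $\int f(s,s')\mathsf K(s,ds')=0$ for all $s$. Put $V(s)=\int ff^\top(s,s')\mathsf K(s,ds')$ and $\Sigma_0=\int V\,d\mu$. Assume that, for some $\beta\ge1$,
$$\beta^{-1}\Sigma_0\preceq V(s)\preceq\beta\Sigma_0\qquad\text{for all }s. \tag{6}$$

**Theorem 2.6.** *Let $S=\sum_{k=1}^nf(s_{k-1},s_k)$. Define $\rho$ by (3) with*
$$\tau=5\beta^2T,\qquad T=\big\lceil\vartheta^{-1}\log(\beta D_0n^2d/\delta)\big\rceil.$$
*For every $b$ there is a coupling with $G\sim\mathcal N(0,n\Sigma_0)$ under which (4) holds with probability at least $1-3\delta$. If $\Sigma_0$ has unit diagonal, then*
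$$d_{\mathsf K}\big(S/\sqrt n,\ \mathcal N(0,\Sigma_0)\big)\le3\delta+\frac{C\sqrt L\,m\rho}{\sqrt n}.$$

With $\delta=1/(2n)$ and the other parameters fixed, the rate is $n^{-1/2}\operatorname{polylog}(nd)$. Condition (6) follows from the eigenvalue bounds in Theorem 2.6 of Wu et al. (2026), and it allows singular $\Sigma_0$. On the other hand, we require bounded $f$, where they require only third moments.

## References

- Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119.
- Belloni, A., Fang, E. X. and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.
- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.
- Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2025). Yurinskii's coupling for martingales. *Ann. Statist.* 53.
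- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.
- Kojevnikov, D. and Song, K. (2022). A Berry–Esseen bound for vector-valued martingales. *Statist. Probab. Lett.* 186.
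- Kuchibhotla, A. K., Mukherjee, S. and Banerjee, D. (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27.
- Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.
- Neveu, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré B* 12.
- Paturi, R., Pudlák, P. and Zane, F. (1999). Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
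- Wu, W., Le, D., Kuchibhotla, A. K. and Rinaldo, A. (2026). Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.
- Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74.
- Zhang, Y. and Xie, Q. (2026). Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

## A Preliminary facts

**Theorem A.1** (Strassen, 1965, Theorem 11). *Let $\mu_1,\mu_2$ be probability measures on Polish spaces, and let $\mathcal C$ be a closed subset of their product. Suppose that every closed set $B$ satisfies*
$$\mu_1(B)\le\mu_2\{y:(x,y)\in\mathcal C\text{ for some }x\in B\}+\delta.$$
*Then some coupling gives $\mathcal C$ mass at least $1-\delta$.*

**Theorem A.2.** *Let $\mu\propto e^{-W}$, with $W$ smooth and $\nabla^2W\succeq I$. For smooth bounded $f$,*
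$$\operatorname{Var}_\mu f=\sup_{\phi\in C_c^\infty}\mathbb E_\mu\big[2\nabla f\cdot\nabla\phi-\nabla^2W[\nabla\phi]-\|\nabla^2\phi\|_{\rm HS}^2\big].$$

This follows from Bochner's identity and the density of the functions $\Delta\phi-\nabla W\cdot\nabla\phi$ among centered functions in $L^2(\mu)$ (Cordero-Erausquin et al., 2004, Lemma 3).

**Theorem A.3.** *Let $Y$ be a centered Gaussian vector in $\mathbb R^d$.*

*(a) If all variances are at most $v$, then $\mathbb P(\|Y\|^2>2v(\log(2d)+y))\le e^{-y}$ for $y\ge0$. In particular $\mathbb E\|Y\|^4\le C(vL)^2$. If $vL\le1$, then $\mathbb Ee^{K\|Y\|}$ is bounded in terms of $K$ alone.*

*(b) If all variances equal one, then $\max_j(Y_j+b_j)$ lies in any given interval of length $u$ with probability at most $Cu\sqrt L$* (Chernozhukov et al., 2017, Lemma A.1).

*(c) If all variances equal one, the density of $\max_jY_j$ is the standard normal density times a nondecreasing function* (Chernozhukov et al., 2015, Lemmas 5 and 6). *Hence its hazard rate at $t$ is at most that of a standard normal variable, and so at most $1+t_+$.*

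## B Proofs

In Sections B.1–B.3 we divide all vectors by $C_*\rho$, where $C_*$ is a large universal constant. The other constants in Section B.1 do not depend on $C_*$. Then
$$\|X_k\|\le\varepsilon:=\frac R{C_*\rho},\qquad \eta:=\tau^{3/2}\varepsilon\sqrt L=\frac1{C_*Lm\log m}. \tag{7}$$
By (2), $d_{\max}(P_n)\le1/L$ and $d_{\max}(P_k)\le n+1$. Put $\hat S=S+P_n^{1/2}Z$.

### B.1 The master inequality

Fix $b\in\mathbb R^d$ and a map $\mathbf c:\mathbb R\to\mathbb R^d$ whose coordinates $c_j$ are $2$-Lipschitz. We study the generally nonconvex function
$$F(x)=\max_j\{x_j+c_j(M(x))\}. \tag{8}$$
Let $\operatorname{lse}(x)=\log\sum_je^{x_j}$ and $\Lambda(u)=e^u/(1+e^u)$. Let $\xi,\xi'$ have distribution function $\Lambda$ and be independent of each other and of everything else. Define
$$\mathsf s(x)=\operatorname{lse}(x+b)+\xi,\qquad \mathsf t(x)=\operatorname{lse}\big(x+\mathbf c(\mathsf s(x))\big)+\xi'. \tag{9}$$
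These are noisy versions of $M$ and $F$:
$$|\mathsf s(x+y)-M(x)|\vee|\mathsf t(x+y)-F(x)|\le3\log d+2|\xi|+|\xi'|+3\|y\|. \tag{10}$$

**Proposition B.1.** *There is a universal $C_1\ge1$ such that every $\chi\in C^1(\mathbb R)$ with $|\chi|\le1$ and $|\chi'|\le1$ satisfies*
$$|\mathbb E\chi(\mathsf t(\hat S))-\mathbb E\chi(\mathsf t(G))|\le C_1\big(\mathbb E|\chi'(\mathsf t(G))|+\delta\big). \tag{11}$$

We first express the test function through log-concave functions. Put $\kappa_i(x)=e^{x_i}/(1+\sum_le^{x_l})^2$. For $\alpha=(i,j,s,t)\in[d]^2\times\mathbb R^2$, let
$$g_\alpha(x)=\kappa_i(x+b-s\mathbf 1)\,\kappa_j(x+\mathbf c(s)-t\mathbf 1),\qquad q_\alpha(x,P)=\mathbb Eg_\alpha(x+P^{1/2}Z).$$
Note that $0<q_\alpha\le1$. Write $d\alpha$ for counting measure times Lebesgue measure.

We have $\kappa_i(x-s\mathbf 1)=e^{x_i-\operatorname{lse}(x)}\Lambda'(s-\operatorname{lse}(x))$. So $\alpha\mapsto g_\alpha(x)$ is a probability density whose $(s,t)$-marginal is the law of $(\mathsf s(x),\mathsf t(x))$. For $\psi(x,P)=\mathbb E\chi(\mathsf t(x+P^{1/2}Z))$, the chain rule in (9) gives
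$$\psi=\int\chi(t)\,q_\alpha\,d\alpha,\qquad y\cdot\nabla\psi=\int\chi'(t)\,\big(y_j+c_j'(s)y_i\big)\,q_\alpha\,d\alpha. \tag{12}$$
The chain rule applies because $\mathsf s(x)$ has a density, so $\mathbf c$ is almost surely differentiable there.

The next three lemmas are proved in Appendix C. For a fixed $\alpha$, write $q=q_\alpha=e^{-U}$ and
$$H=\nabla U\nabla U^\top-\nabla^2U=\nabla^2q/q,\qquad \Gamma=\nabla U\nabla U^\top+\nabla^2U,$$
where derivatives are taken in $x$.

**Lemma B.2.** *We have $|y\cdot\nabla U|\le6\|y\|$ and $0\le\nabla^2U[y]\le4\|y\|^2$. In particular $|H[y]|\le\Gamma[y]\le40\|y\|^2$. For $0\le u\le1$,*
$$\Big|\frac{d^2}{du^2}q(x+uy,P)-qH[y]\Big|\le C\|y\|e^{C\|y\|}\,q\,\Gamma[y], \tag{13}$$
*where $q,H,\Gamma$ are evaluated at $(x,P)$.*

**Lemma B.3.** *The function $\lambda\mapsto q(x,\lambda P)$ extends holomorphically to a neighborhood of the disc $|\lambda-1|\le c/L$. On this disc,*
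$$|q(x,\lambda P)|\le\sqrt{2q(x,P)}. \tag{14}$$
*For real $\lambda,\lambda'$ in the disc,*
$$q(x,\lambda P)\le2\,q(x,\lambda'P)^{1-CL|\lambda-\lambda'|}. \tag{15}$$

**Lemma B.4.** *Let $h$ be holomorphic near the closed unit disc, and let $K\ge0$ and $0<a\le e^{-2}$. Suppose that $|h(z)|\le e^{K|z|}$ when $|z|=1$, and also when $z$ is real with $a\le|z|\le1$. Then $|h(0)|\le\exp(5Ka\log(1/a))$.*

**Proof of Proposition B.1.**

*Step 1: One step of the martingale.* Fix $\alpha$ and a real $a$ with $|a|\le1/4$. Put $\lambda=1+a$ and $\theta=1+2a$. A subscript $k$ on $q,U,H,\Gamma$ denotes evaluation at the predictable point $(S_{k-1},\lambda B_k)$. Let $D_k=P_k-B_k$ and $\bar D_k=\mathbb E_{k-1}D_k$, so that $P_{k-1}=B_k+V_k+\bar D_k$.

Condition on $\mathscr F_{k-1}$. Take $\|x\|\le\varepsilon$ and $0\preceq W\preceq3\tau V_k$. Let $Y\sim\mathcal N(x,W)$ and $\omega=\langle\Gamma_k,xx^\top+W\rangle$. Since $\eta/\tau=\varepsilon\sqrt{\tau L}$, Theorem A.3(a), the Gaussian bound $\mathbb E(\Gamma_k[Y])^2\le3\omega^2$ and Hölder's inequality give
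$$\mathbb E\big[\|Y\|e^{C\|Y\|}\Gamma_k[Y]\big]\le C\eta\omega/\tau. \tag{16}$$
By (13), it follows that
$$\zeta:=\frac{q(S_{k-1}+x,\lambda B_k+W)}{q_k}-1=-x\cdot\nabla U_k+\tfrac12\langle H_k,xx^\top+W\rangle+O(\eta\omega/\tau).$$
We have $(x\cdot\nabla U_k)^2\le\omega\le C(\eta/\tau)^2$. Hence $|\zeta|\le C\eta/\tau\le1/2$ and $\zeta^2=(x\cdot\nabla U_k)^2+O(\eta\omega/\tau)$. Expanding the power gives
$$(1+\zeta)^\theta=1-\theta x\cdot\nabla U_k+\frac\theta2\langle H_k,xx^\top+W\rangle+\frac{\theta(\theta-1)}2(x\cdot\nabla U_k)^2+O(\eta\omega/\tau). \tag{17}$$

Define $Q_k^a=q(S_k,\lambda P_k)^\theta$. Apply (17) with $(x,W)=(X_k,\lambda D_k)$ and with $(x,W)=(0,\lambda(V_k+\bar D_k))$. In both cases $\mathbb E_{k-1}\omega\le C\tau\langle\Gamma_k,V_k\rangle$. Since
$$(1-\lambda)H+(\theta-1)\nabla U\nabla U^\top=a\Gamma,$$
subtraction yields
$$\mathbb E_{k-1}Q_k^a-Q_{k-1}^a=\Big(\frac{\theta a}2+O(\eta)\Big)\,q_k^\theta\,\langle\Gamma_k,V_k\rangle. \tag{18}$$

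*Step 2: Summing over time.* From now on let $C_0\eta\le|a|\le c_0/L$, with $C_0$ large and $c_0$ small. Then (18) has the sign of $a$, and its modulus is at least $\eta q_k^\theta\langle\Gamma_k,V_k\rangle$. With $\bar q=q(0,\Sigma)$, we claim that
$$\mathcal E_\alpha(a):=\eta\sum_k\mathbb E\big[q_k\langle\Gamma_k,V_k\rangle\big]\le C\bar q\,(n/\bar q)^{CL|a|}. \tag{19}$$

If $a<0$, then $Q^a$ is a nonnegative supermartingale and $q_k\le q_k^\theta$. By (15), both $\mathcal E_\alpha(a)$ and $\mathbb EQ_n^a$ are at most $Q_0^a\le2\bar q^{\,1-CL|a|}$.

If $a>0$, then (15) gives $Q_n^a\le2(Q_n^{-a})^{1-CLa}$. Jensen's inequality and the previous case imply
$$\eta\sum_k\mathbb E\big[q_k^\theta\langle\Gamma_k,V_k\rangle\big]\le\mathbb EQ_n^a\le4\bar q^{\,1-CLa}.$$
Now use $q_k\le u+u^{-2a}q_k^\theta$ with $u=\bar q/n$, together with $\eta\langle\Gamma_k,V_k\rangle\le1$. This proves (19).

*Step 3: The swapping error.* Define
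$$\mathcal R(\lambda)=\sum_{k=1}^n\mathbb E\big[\psi(S_k,\lambda P_k)-\psi(S_{k-1},V_k+\lambda\mathbb E_{k-1}P_k)\big].$$
By (2), the sum telescopes at $\lambda=1$, and $|\mathcal R(1)|$ is the left side of (11).

Given $\mathscr F_{k-1}$, both terms in the $k$th summand are averages of $\psi(S_{k-1}+Y,\lambda B_k)$. For the first, $Y=X_k+(\lambda D_k)^{1/2}Z$. For the second, $Y=(V_k+\lambda\bar D_k)^{1/2}Z$. These two vectors are conditionally centered and have the same conditional covariance, so the Taylor terms up to order two cancel. By (12) and (13), for $0\le u\le1$,
$$\Big|\frac{d^3}{du^3}\psi(S_{k-1}+uy,\lambda B_k)\Big|\le C\|y\|e^{C\|y\|}\int|\chi'(t)|\,q_{\alpha,k}\,\Gamma_{\alpha,k}[y]\,d\alpha.$$
Using (16) and (19), we obtain
$$|\mathcal R(1+a)|\le C\int|\chi'(t)|\,\mathcal E_\alpha(a)\,d\alpha\le Cn^p\int|\chi'(t)|\,\bar q_\alpha^{\,1-p}\,d\alpha,\qquad p=CL|a|. \tag{20}$$

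*Step 4: Passing to $\lambda=1$.* For all $x$ and all $P$ with $d_{\max}(P)\le n+1$,
$$\int q_\alpha(x,P)^{1/2}\,d\alpha\le N:=C(nd)^2. \tag{21}$$
To see this, apply Cauchy–Schwarz with the weight $(1+|s-M(x)|+|t-F(x)|)^3$. Its reciprocal has integral $Cd^2$. Its mean under $q_\alpha(x,P)\,d\alpha$ is at most $C(nd)^2$, by (10).

Let $w=\mathbb E|\chi'(\mathsf t(G))|=\int|\chi'(t)|\bar q_\alpha\,d\alpha$, and write $a=c_0z/L$. Decreasing $c_0$, we may assume $p\le|z|/2$. By Hölder's inequality and (21), the last integral in (20) is at most $w^{1-2p}N^{2p}$. Therefore
$$|\mathcal R(1+c_0z/L)|\le C(w+\delta)\,(nN/\delta)^{|z|} \tag{22}$$
for real $z$ with $a_0\le|z|\le1$, where $a_0=C_0\eta L/c_0$.

The second term in each summand of $\mathcal R$ is the average of $\psi(S_{k-1}+V_k^{1/2}Z,\lambda\mathbb E_{k-1}P_k)$. So (12), (14) and (21) show that $z\mapsto\mathcal R(1+c_0z/L)$ is holomorphic near the closed unit disc, with modulus at most $3nN$. Thus (22) also holds when $|z|=1$.

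For large $C_*$, (7) gives $a_0\le\min\{e^{-2},1/(m\log m)\}$, so $a_0\log(1/a_0)\le2/m$. Lemma B.4, with $K=\log(nN/\delta)\le Cm$, now gives $|\mathcal R(1)|\le C(w+\delta)$. ∎

### B.2 Proof of Theorem 2.2

Let $K=2C_1$. By (10) and Theorem A.3(a), there is $r_0=Cm$ such that each of $|\mathsf t(\hat S)-F(S)|$ and $|\mathsf t(G)-F(G)|$ exceeds $r_0$ with probability at most $\delta$.

Take $\chi(t)=\Lambda(m+(t+r_0)/K)$. Since $\log\Lambda'$ is $1$-Lipschitz,
$$\chi(t+K)-\chi(t)\ge(1-e^{-1})K\chi'(t)\ge C_1\chi'(t).$$
Hence (11) gives $\mathbb E\chi(\mathsf t(\hat S))\le\mathbb E\chi(\mathsf t(G)+K)+C_1\delta$. As $\Lambda(-m)\le\delta$, setting $r=2r_0+2Km+K$ yields
$$\mathbb P(F(S)\ge0)\le\mathbb P(F(G)\ge-r)+C\delta. \tag{23}$$
This holds for every $F$ of the form (8), with the same $r$.

Consider the closed relation
$$\mathcal C=\big\{((j,u),y):\ |M(y)-u|+M(y)-y_j-b_j\le r\big\}.$$
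Given a closed set $E\subset[d]\times\mathbb R$ with sections $E_j$, choose
$$c_j(s)=b_j-s-\min\{\operatorname{dist}(s,E_j),\,2r\},$$
where the distance to the empty set is infinite. These functions are $2$-Lipschitz.

If $(J,M(S))\in E$, then $F(S)\ge0$. If $F(y)\ge-r$, then $y$ is $\mathcal C$-related to a point of $E$. So (23) verifies the hypothesis of Theorem A.1, and we obtain a coupling of $(J,M(S))$ and $G$ that gives $\mathcal C$ mass at least $1-C\delta$.

Sample $G$ from its conditional law given $(J,M(S))$ to realize this coupling on an extension of the original space. Finally, replace $\delta$ by $\delta/C$ and undo the scaling. ∎

### B.3 Proof of Theorem 2.4

Pass to the at most $2d$ signed coordinates that correspond to the finite endpoints of $A$. Then $\Delta_A$ has the form (8) with $\mathbf c$ constant.

Let $\omega(u)=e^{-|u|/(4L)}$. By (10), the mean of $\exp(|\mathsf t(\hat S)-F(S)|/(4L))$ given $\mathscr F_n$ is at most $C$. The same holds for $\mathsf t(G)-F(G)$ given $G$. Together with Jensen's inequality, this gives
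$$\mathbb E\omega(\mathsf t(\hat S))\asymp\mathbb E\omega(F(S)),\qquad \mathbb E\omega(\mathsf t(G))\asymp\mathbb E\omega(F(G)).$$

Apply (11) to $\chi(t)=1/\cosh(t/(4L))$, for which $|\chi'|\le\chi\asymp\omega$. We get
$$\mathbb E\omega(F(S))\le C\,\mathbb E\omega(F(G))+C\delta.$$
Next apply (11) to $\chi(t)=\Lambda(t/(4L))$. This function satisfies $\chi'\le\omega$ and
$$|\chi(t)-\mathbf 1\{u>0\}|\le e^{|t-u|/(4L)}\omega(u).$$
It follows that $|\mathbb P(F(S)>0)-\mathbb P(F(G)>0)|\le C\,\mathbb E\omega(F(G))+C\delta$. Replace $\delta$ by $\delta/C$ and undo the scaling. ∎

### B.4 Proof of Corollaries 2.3 and 2.5

*Corollary 2.3.* Let $r$ be the radius in (4). On the event (4), the two maximizers agree unless the two largest values of $G_j+b_j$ are within $r$ of each other.

Let $\pi$ be the probability vector with $\pi_j\propto e^{(G_j+b_j)/r}$. When such a near tie occurs, $\sum_{i\ne j}\pi_i\pi_j\ge1-\max_j\pi_j\ge1/4$. Gaussian integration by parts gives
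$$\mathbb E\max_jG_j\ge\mathbb E\sum_j\pi_jG_j=\frac1{2r}\sum_{i,j}\operatorname{Var}(G_i-G_j)\,\mathbb E[\pi_i\pi_j].$$
So a near tie has probability at most $8r\,\mathbb E\max_jG_j/\underline\sigma^2$.

*Corollary 2.5.* Let $r=CL\rho$ be the scale in (5). Then
$$\mathbb Ee^{-|\Delta_A(G)|/r}=\int_0^\infty e^{-y}\,\mathbb P(|\Delta_A(G)|<ry)\,dy.$$

For (a), the function $u\mapsto\mathbb P(\Delta_A(G)\le u)$ is log-concave, by Prékopa's theorem. The hypothesis then gives $\mathbb P(|\Delta_A(G)|<u)\le p(e^{u/h}-1+u/h)$. The integral is at most $Cpr/h$ when $h\ge2r$.

For (b), take $A=(-\infty,x\sqrt n]^d$. Theorem A.3(c) gives
$$\mathbb P(|\Delta_A(G)|<u\sqrt n)\le\mathbb P(G\notin A)\big(e^{(1+x)u}-1+(1+x+u)u\big).$$
The integral is therefore at most $C(1+x)r\,\mathbb P(G\notin A)/\sqrt n$. Finally, $\delta\le\mathbb P(G\notin A)/n$. This term is absorbed because (2) gives $n\le(n+\tau)R^2$, and hence $\rho\ge c$. ∎

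### B.5 Proof of Theorem 2.6

*Step 1: Good states.* Call $s$ good if
$$(1-1/n)\Sigma_0\preceq\mathsf K^TV(s)\preceq(1+1/n)\Sigma_0.$$
On the range of $\Sigma_0$, the function $\Sigma_0^{-1/2}V\Sigma_0^{-1/2}-I$ is centered under $\mu$ and has squared Hilbert–Schmidt norm at most $d\beta^2$. By the spectral gap and Chebyshev's inequality, the bad states have $\mu$-measure at most $n^2d\beta^2e^{-2\vartheta T}$.

Let $\sigma\ge0$ be the first time the chain visits a bad state. A union bound and Cauchy–Schwarz give
$$\mathbb P_\nu(\sigma<n)\le D_0\,n^{3/2}d^{1/2}\beta e^{-\vartheta T}\le\delta.$$

*Step 2: Verifying (2).* Put $\Theta=\sum_{i=0}^{T-1}\mathsf K^iV$. Then $0\preceq\Theta\preceq T\beta\Sigma_0$ and $\Theta=V+\mathsf K\Theta-\mathsf K^TV$. Define
$$W_0=T\beta\Sigma_0-\Theta(s_0),\qquad W_k=(1+1/n)\Sigma_0-\mathsf K^TV(s_{k-1})\quad(k\ge1).$$
For $0\le k\le\sigma\wedge n$, set
$$B_k=(n-k)(1+1/n)\Sigma_0+\sum_{i=0}^kW_i,\qquad P_k=B_k+\Theta(s_k).$$
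For $1\le k\le\sigma\wedge n$, let $X_k'=f(s_{k-1},s_k)$. For these $k$ we have $0\preceq W_k\preceq2\Sigma_0/n$, the identity in (2) holds, and $P_k-B_k\preceq T\beta^2V(s_{k-1})$ by (6).

For $\sigma<k\le n$, let $X'_k$ be a fresh copy of $f(s,s')$ under the stationary law, and set $P_k=B_k=P_{k-1}-\Sigma_0$. The event $\{k\le\sigma\}$ is predictable, so $(X_k')$ is a martingale difference sequence.

All these matrices are positive semidefinite. Moreover $P_0=n'\Sigma_0$ with $n'=n+1+T\beta$, and $P_n\preceq(2T\beta+3)\Sigma_0$. Thus $(X'_k)$ satisfies Assumptions 1.1 and 2.1 with $\tau=5\beta^2T$. Its sum equals $S$ with probability at least $1-\delta$.

*Step 3: Conclusion.* Theorem 2.2 couples this sum with $G'\sim\mathcal N(0,n'\Sigma_0)$. Put $G=\sqrt{n/n'}\,G'$. The coordinates of $G'-G$ have variance at most $(n'-n)R^2\le\tau R^2$. So $\|G'-G\|\le CR\sqrt{\tau m}$ with probability at least $1-\delta$, which proves the first claim.

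For the second claim, apply the same argument to the signed coordinates of a hyper-rectangle, and use Theorem A.3(b). ∎

## C Proof of supporting lemmas

### C.1 Proof of Lemma B.2

Write $g_\alpha=e^{-\Psi}$. Set $x_0=y_0=0$, and let $\pi_l(x)=e^{x_l}/\sum_{l'=0}^de^{x_{l'}}$ for $0\le l\le d$. The gradient of $-\log\kappa_i$ has $\ell_1$ norm at most $3$. Its Hessian is the form $y\mapsto2\min_u\sum_l\pi_l(x)(y_l-u)^2$. Since $\pi_l(x+h)\le e^{2\|h\|}\pi_l(x)$, we get
$$|y\cdot\nabla\Psi|\le6\|y\|,\qquad0\le\nabla^2\Psi[y]\le4\|y\|^2,\qquad\nabla^2\Psi(x+h)\preceq e^{2\|h\|}\nabla^2\Psi(x).$$

Let $\mu_x(dz)\propto e^{-\Psi(x+P^{1/2}z)}\gamma(dz)$. Then $\nabla U=\mathbb E_{\mu_x}\nabla\Psi$, which gives the gradient bound, and
$$\nabla^2U[y]=\mathbb E_{\mu_x}\nabla^2\Psi[y]-\operatorname{Var}_{\mu_x}(y\cdot\nabla\Psi).$$
Inserting Theorem A.2 and completing the square gives a version of the variational formula of Ball, Barthe and Naor (2003):
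$$\nabla^2U[y]=\inf_\phi\mathbb E_{\mu_x}\Big[\nabla^2\Psi[y-P^{1/2}\nabla\phi]+|\nabla\phi|^2+\|\nabla^2\phi\|_{\rm HS}^2\Big].$$
All terms are nonnegative, and $\phi=0$ gives the upper bound $4\|y\|^2$. Also $d\mu_{x+h}/d\mu_x\le e^{12\|h\|}$, so the formula implies
$$\nabla^2U(x+h,P)\preceq e^{14\|h\|}\,\nabla^2U(x,P).$$

Now let $v(u)=U(x+uy,P)$ for $0\le u\le1$. The bounds above give
$$|v(u)-v(0)|\le6\|y\|,\qquad|v''(u)-v''(0)|\le(e^{14\|y\|}-1)\,v''(0),$$
$$|v'(u)^2-v'(0)^2|\le12\|y\|\,e^{14\|y\|}\,v''(0).$$
Since $(e^{-v})''=e^{-v}(v'^2-v'')$, inequality (13) follows. ∎

### C.2 Proof of Lemma B.3

We first treat polyhedra. The derivative bound below is a relative form of estimates going back to Nazarov (2003). It is analogous to the sensitivity bound for CNF formulas that follows from Paturi, Pudlák and Zane (1999).

**Lemma C.1.** *Let $K$ be defined by $D\ge1$ non-strict linear inequalities, in any dimension. Put $\Phi(t)=\gamma(tK)$ and $\epsilon=\log2/(52\log(8D+8))$. Then $\Phi$ extends holomorphically to the disc $|z-1|<2\epsilon/5$, and*
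$$|\Phi(z)|\le\sqrt{2\gamma(K)},\qquad|\Phi'(1)|\le\frac2\epsilon\,\gamma(K)\log\frac2{\gamma(K)}.$$

*Proof.* We may assume that $K$ has nonempty interior, since otherwise $\Phi=0$.

*Step 1: A subdivision.* Consider chains of faces $K=F_0\supset\dots\supset F_\ell$, with $\ell\ge0$, and let $p_i$ be the point of $F_i$ nearest to the origin. Call a chain admissible if each $F_{i+1}$ is a facet of $F_i$ that does not contain $p_i$. We claim that, for $t,s>0$, the sets
$$tF_\ell+s\operatorname{conv}(p_0,\dots,p_\ell),$$
taken over admissible chains, partition $(t+s)K$ up to null sets.

The chain with $\ell=0$ gives $tK+sp_0$. Every other point $x$ of $(t+s)K$ has the form
$$x=uy+(t+s-u)p_0,\qquad t<u\le t+s,$$
with $y$ in a facet $F_1$ that does not contain $p_0$. Here $u$ is the gauge of $x-(t+s)p_0$ with respect to $K-p_0$, and $F_1$ is unique for almost every $x$. For each $u$, subdivide $uF_1$ by induction on the dimension, with parameters $t$ and $u-t$. Taking the union over $u$ and applying Fubini's theorem proves the claim.

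For an admissible chain, $p_i\notin\operatorname{aff}F_{i+1}$. The simplex therefore has dimension $\ell$, and its directions are complementary to those of $F_\ell$. So almost every $x\in K$ has a unique representation $x=(1-\epsilon)y+\epsilon v$, with $y\in F_\ell$ and $v$ in the simplex.

For $u>-1$, the map $x\mapsto x+u\epsilon v$ sends each cell of $K$ onto the corresponding cell of $(1+u\epsilon)K$, with Jacobian $(1+u)^\ell$. Regarding $\ell$ and $v$ as functions of $x$, we obtain
$$\Phi(1+u\epsilon)=\int_K(1+u)^\ell\exp\Big(-u\epsilon\,x\cdot v-\tfrac12u^2\epsilon^2|v|^2\Big)\,d\gamma(x). \tag{24}$$

*Step 2: An exponential moment.* Let $Y(x)=\max_{i\le\ell}(x\cdot p_i)^2/|p_i|^2$, with $0/0=0$. We have $|p_0|\le\dots\le|p_\ell|$ and $y\cdot p_\ell\ge|p_\ell|^2$. Hence $x\cdot p_\ell\ge(1-2\epsilon)|p_\ell|^2\ge|p_\ell|^2/2$, and
$$|v|^2\le|p_\ell|^2\le4Y,\qquad|x\cdot v|\le2Y.$$
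Taking $u=3$ in (24) gives
$$\int_K4^\ell e^{-11\epsilon Y}\,d\gamma\le1.$$
There are at most $(D+1)^k$ faces of codimension at most $k$, and $\mathbb Ee^{Z_1^2/4}=\sqrt2$. Summing over the values $k$ of $\ell$ gives
$$\int_K(2D+2)^{-\ell}e^{Y/4}\,d\gamma\le2\sqrt2.$$
Apply Hölder's inequality to these two bounds, with weights $1-52\epsilon$ and $52\epsilon$. Since $(8D+8)^{52\epsilon}=2$ and $52\epsilon\le1/4$, we get
$$\int_K2^\ell e^{2\epsilon Y}\,d\gamma\le2. \tag{25}$$

*Step 3: Conclusion.* For complex $u$ with $|u|\le2/5$, the integrand in (24) has modulus at most $(2^\ell e^{2\epsilon Y})^{1/2}$. This gives the holomorphic extension, and Cauchy–Schwarz gives its bound. Differentiating (24) at $u=0$ gives
$$\epsilon|\Phi'(1)|\le\int_K(\ell+2\epsilon Y)\,d\gamma\le2\int_K\log\big(2^\ell e^{2\epsilon Y}\big)\,d\gamma.$$
Jensen's inequality and (25) finish the proof. ∎

We now deduce Lemma B.3. In the notation of Section C.1, $\kappa_i=\pi_0\pi_i$. Each $\pi_l(x)$ is the probability that coordinate $l$ is the largest after independent standard Gumbel variables are added to $x_0,\dots,x_d$. So $g_\alpha$ is an average of indicators of polyhedra defined by $4d$ inequalities. It follows that
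$$q(x,\lambda P)=\mathbb E\,\gamma(\lambda^{-1/2}K)$$
for a random polyhedron $K$ of this kind, whose law does not depend on $\lambda$.

Lemma C.1 and Jensen's inequality give the holomorphic extension and (14). Applying the derivative bound to dilates of $K$, and using the concavity of $u\log(2/u)$, gives
$$|\lambda\,\partial_\lambda q|\le CL\,q\log(2/q).$$
Thus $\log\log(2/q)$ is $CL$-Lipschitz in $\lambda\in[1/2,2]$. Since $e^{-u}\ge1-u$, this implies (15) for small enough $c$. ∎

### C.3 Proof of Lemma B.4

Let $\Omega$ be the open unit disc with the real points $|z|\ge a$ removed, and let $p=1-1/\log(1/a)$. On $\Omega$, the function $a^2-z^2$ avoids $(-\infty,0]$. So
$$v(z)=\frac{\operatorname{Re}\,(a^2-z^2)^{p/2}}{\cos(\pi p/2)}$$
is harmonic there and satisfies $v(z)\ge|a^2-z^2|^{p/2}$. Since $|a^2-z^2|\le2$,
$$|z|\le a+|a^2-z^2|^{1/2}\le a+\sqrt2\,v(z).$$
The subharmonic function $\log|h|-K(a+\sqrt2\,v)$ therefore has upper limit at most zero at every point of $\partial\Omega$. By the maximum principle,
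$$\log|h(0)|\le K\Big(a+\frac{\sqrt2\,a^p}{\cos(\pi p/2)}\Big)\le5Ka\log\frac1a,$$
where we used $a^p=ea$ and $\cos(\pi p/2)\ge1-p$. ∎
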